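\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Tangent Plane Inequality:\\ A Short Convergence Proof for Adaptive Data Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on adaptively selected subsets is supported by a theorem of Killamsetty et al.\ (2021). For Lipschitz, smooth and strongly convex losses, it bounds the optimality gap by the usual rate of gradient descent plus a gradient matching error. We derive all three bounds from one inequality about affine functions, whose proof is a single display. The argument needs no bound on the subset gradient and no condition on the weights, and it never compares the loss at consecutive iterates. It also sharpens two of the bounds. For a validation loss less regular than the training loss, we show that two of the published bounds are false. There, the same inequality gives the third bound and corrected forms of the other two.
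\end{abstract}

\section{Introduction}

A gradient step on a large dataset is expensive. Adaptive data selection replaces the dataset by a small weighted subset and revises that subset during training. The main theorem of Killamsetty et al.\ \cite[Theorem 1]{gradmatch} says that the cost of this replacement is linear in the distance between the subset gradient and the target gradient. Their \textsc{Grad-Match} algorithm is designed to make that distance small.

The original proof takes about forty displayed formulas. Standard optimization arguments shorten it, but they analyze the smooth case and the Lipschitz cases by different means. This paper addresses the question: \emph{can one elementary estimate give all three bounds, with their constants, for arbitrary subsets and weights?}

\subsection{Contributions of this work}

\noindent\textbf{One inequality for three classes of losses.} The usual proof evaluates the tangent plane at $\theta_t$ at the minimizer $\theta^*$. We evaluate it at $\theta^*+(\theta_t-\theta_{t+1})$, the minimizer shifted by the step actually taken. The squared length of the step then completes a square and never has to be estimated. The three cases are three substitutions into the resulting inequality (Section~\ref{sec:ineq}). The entire proof is in Appendices~\ref{app:lemma} and~\ref{app:main}, and it invokes no earlier convergence result.

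\medskip
\noindent\textbf{Fewer assumptions and sharper bounds.} The original proof assumes normalized weights, which the statement does not mention. We allow arbitrary real weights. In the smooth case we also remove the boundedness assumption and the term it contributes (Section~\ref{sec:setting}).

\medskip
\noindent\textbf{A correction for validation losses.} The published statement permits a validation loss as the target while placing its Lipschitz and smoothness assumptions on the training loss alone. In that generality its third part is true and its first two parts are false. We prove the third part and repair the other two (Section~\ref{sec:val}).

\subsection{Related work}

Selecting a weighted subset to approximate the full gradient is the principle behind \textsc{Craig} \cite{craig} and \textsc{Grad-Match} \cite{gradmatch}. Dolatabadi et al.\ \cite{dolatabadi} carry the two Lipschitz parts of the convergence theorem over to adversarial training. In optimization terms, the theorem concerns gradient descent with inexact gradients. Telescoping squared distances is the classical analysis of the subgradient method \cite{nesterov,zinkevich}. The weights $t$ that we use in the strongly convex case are taken from Lacoste-Julien et al.\ \cite{lacoste}. For smooth losses, Schmidt et al.\ \cite{schmidt} pair the gradient error with the next iterate, as we do in all three cases. Berahas et al.\ \cite[Section 3.9]{berahas} give a recent account of the telescoping analysis for smooth losses with errors. G\"osgens and Van Parys \cite{gosgens} study nonsmooth losses under a total corruption budget.

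The closest work to our argument is that of Goujaud et al.\ \cite{goujaud}. They show that, with exact gradients, a quadratic upper bound around the minimizers can replace smoothness. Their Theorem 2.1 contains the error-free case of our Theorem~\ref{thm:main}(2), and an inequality in their Theorem 2.6 is equivalent to our condition~\eqref{eq:below} for a tangent plane with $\delta=0$. Upper growth bounds that cover both Lipschitz and smooth functions appear there and in Grimmer \cite{grimmer}. Treating a nonsmooth function as smooth up to an additive constant is an idea of Devolder et al.\ \cite{devolder}. Shifting a test point by an exact gradient is familiar from the proof of co-coercivity \cite[Theorem 2.1.5]{nesterov}. What we add is the use of the \emph{inexact step itself} as the shift, which handles the regularity of the loss and the gradient error together.

\section{Adaptive data subset selection through the lens of inexact gradients}
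\label{sec:setting}

\noindent\textbf{Notation.} As in \cite{gradmatch}, $L_T^i$ is the loss on training example $i$, $L_T$ is the training loss, and $L_V$ is the validation loss. The target loss $L$ is one of the last two. A subscript $T$ on a loss or a constant stands for ``training''; otherwise $T\ge1$ is the number of iterates. Norms are Euclidean, and a function is $\Lcal$-smooth if its gradient is $\Lcal$-Lipschitz. Appendix~\ref{app:notation} lists the symbols.

\medskip
\noindent\textbf{Adaptive data subset selection.} At step $t$, an arbitrary rule chooses a subset $\Xcal^t$ and real weights $w_i^t$. The update is
\[
\theta_{t+1}=\theta_t-\alpha_tg_t,\qquad g_t=\sum_{i\in\Xcal^t}w_i^t\,\nabla L_T^i(\theta_t).
\]
Write $h_t=\nabla L(\theta_t)$, allowing any subgradient where $L$ is not differentiable. The gradient matching error is $\Err_t=\|g_t-h_t\|$.

\medskip
\noindent\textbf{Convergence analysis.} Throughout, $L:\mathbb R^d\to\mathbb R$ is convex, $\theta^*$ minimizes $L$, and $D>0$ satisfies
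\[
\|\theta_t-\theta^*\|\le D\qquad(1\le t\le T).
\]
Convexity and this distance bound are both assumed in the proof in \cite[Appendix B.1]{gradmatch}.\footnote{The main text of \cite{gradmatch} writes $\|\theta\|\le D$, but the stated constants require the distance bound used in its proof. For $L(\theta)=|\theta+1|$ and $\theta_1=T=D=\sigma_T=1$, the gap is $2$ while the bound in part (1) is $1$.} Put $\Gap=\min_{1\le t\le T}L(\theta_t)-L(\theta^*)$.

\begin{theorem}\label{thm:main}
The following bounds hold for every sequence of subsets and real weights.
\begin{enumerate}
\item[(1)] If $\|h_t\|\le\sigma_T$ for all $t\le T$, and $\alpha_t=D/(\sigma_T\sqrt T)$, then
\[
\Gap\le\frac{D\sigma_T}{\sqrt T}+\frac DT\sum_{t=1}^{T-1}\Err_t.
\]
\item[(2)] If $L$ is $\Lcal_T$-smooth and $\alpha_t=1/\Lcal_T$, then
\[
\Gap\le\frac{D^2\Lcal_T}{2T}+\frac DT\sum_{t=1}^{T-1}\Err_t.
\]
\item[(3)] If $\|h_t\|\le\sigma_T$ for all $t\le T$, $L$ is $\mu$-strongly convex, and $\alpha_t=2/(\mu(t+1))$, then
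\[
\Gap\le\frac{2\sigma_T^2}{\mu(T+1)}+\sum_{t=1}^{T-1}\frac{2Dt}{T(T+1)}\Err_t.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. A $\sigma_T$-Lipschitz loss has $\|h_t\|\le\sigma_T$. Hence Theorem~\ref{thm:main} contains the published theorem for $L=L_T$, and for $L=L_V$ whenever the validation loss obeys the same Lipschitz or smoothness bound as the training loss. Section~\ref{sec:val} treats all other convex validation losses.

Two parts are stronger than the published ones. Part (2) in \cite{gradmatch} also assumes $0\le L_T^i\le\beta_T$ and has an extra term $\beta_T/T$. Part (3) there has an extra error term for $t=T$.

\section{The tangent plane inequality}
\label{sec:ineq}

The proof rests on a fact about a plane that lies below a paraboloid.

\begin{lemma}\label{lem:plane}
Let $\alpha>0$ and $\delta\in\mathbb R$, and let $\ell$ be an affine function with gradient $h$ such that
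\begin{equation}\label{eq:below}
\ell(z)\le\delta+\frac{\|z\|^2}{2\alpha}\qquad\text{for all }z.
\end{equation}
Then for all vectors $\theta$ and $g$, with $\theta^+=\theta-\alpha g$,
\[
\ell(\theta)\le\delta+\frac{\|\theta\|^2-\|\theta^+\|^2}{2\alpha}+\|g-h\|\,\|\theta^+\|.
\]
\end{lemma}

Appendix~\ref{app:lemma} gives the proof. To apply the lemma, we move the minimizer to the origin and take $\ell$ to be the tangent plane of $L$ at $\theta_t$. The regularity of the loss enters only through the number $\delta$.

\subsection{Connections to existing work}

The shortest route to the theorem that we know from the literature uses two one-step estimates. Write $r_t=\|\theta_t-\theta^*\|$, and let $\mu=0$ for a merely convex loss. For parts (1) and (3), the subgradient argument \cite{zinkevich,lacoste} gives
\begin{equation}\label{eq:oldA}
L(\theta_t)-L(\theta^*)\le\frac{\alpha_t}2\|g_t\|^2-\frac\mu2r_t^2+\frac{r_t^2-r_{t+1}^2}{2\alpha_t}+D\,\Err_t.
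\end{equation}
For part (2), a separate argument applies the descent lemma between $\theta_t$ and $\theta_{t+1}$, as in \cite{schmidt}, and gives
\begin{equation}\label{eq:oldB}
L(\theta_{t+1})-L(\theta^*)\le\frac{\Lcal_T}2\,(r_t^2-r_{t+1}^2)+D\,\Err_t.
\end{equation}
Further work remains after both. Estimate~\eqref{eq:oldA} needs a bound on $\|g_t\|$. Lipschitz continuity of $L$ gives only $\|g_t\|\le\sigma_T+\Err_t$, which leaves extra terms, so one has to normalize the weights and constrain the individual losses. Also, the stated bounds have denominator $T$ but only $T-1$ errors, so each estimate needs a separate inequality at one endpoint.

Lemma~\ref{lem:plane} has a proof as short as that of~\eqref{eq:oldA} alone, and it replaces both estimates. Its conclusion contains no $\|g\|^2$. It also covers the endpoint: since $g$ is arbitrary, the last step can be sent straight to the minimizer, where the error term is zero.

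\section{Validation losses without regularity}
\label{sec:val}

Suppose now that only the training losses are known to be Lipschitz or smooth. Then the published statement has to be changed.

\begin{proposition}\label{prop:false}
For a general convex $L=L_V$, parts (1) and (2) of \cite[Theorem 1]{gradmatch} are false, even for a fixed subset consisting of one example of weight one. If the subset may change, part (2) fails even when every $\Err_t$ is zero.
\end{proposition}

The examples are in Appendix~\ref{app:false}. The first failure is a matter of indexing: the original proof produces $T$ errors, while the statement lists $T-1$. The second arises because that proof telescopes the decreases of the weighted subset loss, although this function changes with the subset. The next result uses the assumptions of the original proof.

\begin{theorem}\label{thm:val}
Let $L$ be any convex target loss, and let the weights at each step be nonnegative with sum one.
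\begin{enumerate}
\item[(a)] If every $L_T^i$ is $\sigma_T$-Lipschitz, then parts (1) and (3) of Theorem~\ref{thm:main} hold without the hypothesis on $\|h_t\|$, with the sums extended to $t=T$.
\item[(b)] Let every $L_T^i$ be $\Lcal_T$-smooth with values in $[0,\beta_T]$, and let $\alpha_t=1/\Lcal_T$. If $\{1,\dots,T\}$ splits into $K$ intervals on each of which the subset and weights are constant, then
\[
\Gap\le\frac{D^2\Lcal_T+2K\beta_T}{2T}+\frac DT\sum_{t=1}^{T}\Err_t.
\]
\end{enumerate}
\end{theorem}

Part (a) includes the published part (3) exactly. Theorem~\ref{thm:val} is what the argument of \cite{gradmatch} yields once the two points above are corrected. Appendix~\ref{app:val} obtains it from Lemma~\ref{lem:plane} by changing the slope of the plane.

\section{Conclusions}

The three convergence bounds behind \textsc{Grad-Match} follow from evaluating a tangent plane at the minimizer shifted by the step. When the target loss is regular, the subsets and weights matter only through the matching error. When it is not, the same inequality gives the bounds that remain valid.

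\appendix

\section{Summary of Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{lll}
\toprule
Topic & Notation & Explanation\\
\midrule
Losses & $L_T^i$, $L$ & Loss on example $i$; convex target loss\\
 & $\ell_t$ & Tangent plane of $L$ at $\theta_t$\\
Gradients & $g_t$, $h_t$ & Subset gradient and target gradient at $\theta_t$\\
 & $\Err_t$ & $\|g_t-h_t\|$\\
Constants & $D$, $\alpha_t$ & Bound on $\|\theta_t-\theta^*\|$; step size\\
 & $\sigma_T$, $\Lcal_T$, $\mu$ & Lipschitz, smoothness and strong convexity constants\\
 & $\beta_T$ & Upper bound on the individual training losses\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Technical Results}

\subsection{Proof of Lemma~\ref{lem:plane}}
\label{app:lemma}

\begin{proof}
Since $\theta=\alpha g+\theta^+$, condition~\eqref{eq:below} at $z=\alpha g$ and the Cauchy--Schwarz inequality give
\[
\ell(\theta)=\ell(\alpha g)+\ip{h}{\theta^+}
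\le\delta+\underbrace{\frac\alpha2\|g\|^2+\ip{g}{\theta^+}}_{=\;(\|\theta\|^2-\|\theta^+\|^2)/(2\alpha)}+\|g-h\|\,\|\theta^+\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Translate so that $\theta^*=0$ and $L(0)=0$. The statement does not involve $g_T$, so redefine it as $\theta_T/\alpha_T$, which makes $\theta_{T+1}=0$. Let
\[
\ell_t(z)=L(\theta_t)+\ip{h_t}{z-\theta_t},
\]
so that $\ell_t\le L$ by convexity. If $\ell_t$ satisfies~\eqref{eq:below} with $\alpha=\alpha_t$ and $\delta=\delta_t$, then Lemma~\ref{lem:plane} gives
\begin{equation}\label{eq:step}
L(\theta_t)\le\delta_t+\frac{\|\theta_t\|^2-\|\theta_{t+1}\|^2}{2\alpha_t}+\Err_t\,\|\theta_{t+1}\|\qquad(1\le t\le T).
\end{equation}
The last term is at most $D\,\Err_t$ for $t<T$, and it is zero for $t=T$. When $\alpha_t=\alpha$ and $\delta_t=\delta$ are constant, averaging over $t$ yields
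\begin{equation}\label{eq:avg}
\Gap\le\delta+\frac{D^2}{2\alpha T}+\frac DT\sum_{t=1}^{T-1}\Err_t.
\end{equation}

\noindent\textbf{Case 1: $\|h_t\|\le\sigma_T$.} For all $z$,
\begin{equation}\label{eq:young}
\ell_t(z)\le\ell_t(0)+\sigma_T\|z\|\le\ell_t(0)+\frac{\alpha_t\sigma_T^2}2+\frac{\|z\|^2}{2\alpha_t}.
\end{equation}
As $\ell_t(0)\le L(0)=0$, we may take $\delta=\alpha\sigma_T^2/2$. With $\alpha=D/(\sigma_T\sqrt T)$, inequality~\eqref{eq:avg} is part (1).

\medskip
\noindent\textbf{Case 2: $L$ is $\Lcal_T$-smooth.} As $\nabla L(0)=0$, we have
$\ell_t(z)\le L(z)=\int_0^1\ip{\nabla L(sz)}{z}\,ds\le\Lcal_T\|z\|^2/2$.
With $\alpha=1/\Lcal_T$ we may take $\delta=0$, and~\eqref{eq:avg} is part (2).

\medskip
\noindent\textbf{Case 3: $\|h_t\|\le\sigma_T$ and $L$ is $\mu$-strongly convex.} Now $\ell_t(0)\le-\frac\mu2\|\theta_t\|^2$, so~\eqref{eq:young} allows $\delta_t=\alpha_t\sigma_T^2/2-\frac\mu2\|\theta_t\|^2$. Substituting $\alpha_t=2/(\mu(t+1))$ in~\eqref{eq:step} and multiplying by $t$ gives
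\[
tL(\theta_t)\le\frac{\sigma_T^2}\mu+\frac\mu4\Big[(t-1)t\,\|\theta_t\|^2-t(t+1)\,\|\theta_{t+1}\|^2\Big]+t\,\Err_t\,\|\theta_{t+1}\|.
\]
The brackets sum to zero over $t=1,\dots,T$. Summing and dividing by $T(T+1)/2$ gives part (3).
\end{proof}

\noindent\textbf{Remark.} Only Case 2 uses the optimality of $\theta^*$. If $\theta^*$ is an arbitrary point, such as a constrained optimum, its bound on $L(z)$ gains the term $\ip{\nabla L(0)}{z}$. This bound is used at $z=\theta_t-\theta_{t+1}$, so the extra terms sum to $\ip{\nabla L(0)}{\theta_1}\le L(\theta_1)-L(0)$. When the initial gap is at most $\beta_T$, this adds exactly the term $\beta_T/T$ of the published bound.

\subsection{Proof of Proposition~\ref{prop:false}}
\label{app:false}

\begin{proof}
Both examples have $d=1$, $\theta^*=0$ and $\theta_1=D=1$.

For the first claim, take one training loss, identically zero, so that $\sigma_T=\Lcal_T=\beta_T=1$ are valid constants. Let $L_V(\theta)=2T|\theta|$. Every iterate equals $1$, so $\Gap=\Err_t=2T$. The published bounds in parts (1) and (2) are $T^{-1/2}+2T-2$ and $3/(2T)+2T-2$. Both are less than $2T$.

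For the second claim, take $L_V(\theta)=\theta^2$ and the two training losses
\[
L_T^{\pm}(\theta)=4+4\sin\frac{\pm\theta-1}{2}.
\]
They are $1$-smooth with values in $[0,8]$. Their sum $8-8\sin(1/2)\cos(\theta/2)$ and their average are also $1$-smooth. Thus $\Lcal_T=\alpha=1$ and $\beta_T=8$. Select $L_T^+$ at $\theta=1$ and $L_T^-$ at $\theta=-1$, with weight one. Then $g_t=2\theta_t=h_t$ and $\theta_{t+1}=-\theta_t$. Every error is zero and $\Gap=1$, while the published bound is $17/(2T)<1$ for $T\ge9$.
\end{proof}

If boundedness is required only on $[-1,1]$, the convex losses $(\theta\pm1)^2/2$, with $L_T$ their average, give the same oscillation.

\subsection{Proof of Theorem~\ref{thm:val}}
\label{app:val}

\begin{proof}
Translate as in Appendix~\ref{app:main}, but keep the true $g_T$ and $\theta_{T+1}$. Apply Lemma~\ref{lem:plane} to the plane $\tilde\ell_t(z)=L(\theta_t)+\ip{g_t}{z-\theta_t}$. Its gradient is $g_t$, so the last term in the lemma vanishes. Moreover,
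\[
\tilde\ell_t(z)=\ell_t(0)+\ip{h_t-g_t}{\theta_t}+\ip{g_t}{z}
\le\underbrace{\ell_t(0)+D\,\Err_t+\frac{\alpha_t}2\|g_t\|^2}_{\delta_t}+\frac{\|z\|^2}{2\alpha_t}.
\]
Hence~\eqref{eq:step} holds with this $\delta_t$ and without its last term. After telescoping, the term in $\|\theta_{T+1}\|^2$ is nonpositive and is dropped.

In (a), the weights give $\|g_t\|\le\sigma_T$, and the summations of Cases 1 and 3 apply with an error $D\,\Err_t$ for each $t\le T$.

In (b), fix one of the $K$ intervals and let $F=\sum_{i\in\Xcal^t}w_i^tL_T^i$ be its subset loss. This function is $\Lcal_T$-smooth with values in $[0,\beta_T]$. With $\alpha=1/\Lcal_T$, smoothness gives, for $t$ in the interval,
\[
F(\theta_{t+1})\le F(\theta_t)-\alpha\|g_t\|^2+\frac{\Lcal_T\alpha^2}2\|g_t\|^2=F(\theta_t)-\frac\alpha2\|g_t\|^2.
\]
So the terms $\frac\alpha2\|g_t\|^2$ sum to at most $\beta_T$ on each interval. Since $\ell_t(0)\le0$, we get $\sum_{t=1}^T\delta_t\le K\beta_T+D\sum_{t=1}^T\Err_t$. Averaging over $t$ finishes the proof.
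\end{proof}

\end{document}
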